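\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\as}{\alpha^\star}
\newcommand{\ssig}{\sigma_\star}
\newcommand{\Hs}{\tilde H_\star}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Distributed Second-Order Training\\ at the Rate of the Hessian at the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-diagonal Newton methods train a generalized linear model by letting each worker use its own block of the Hessian, scaled by an adaptive factor. They save communication in experiments, but their guarantees depend on the worst curvature and the worst coupling between workers along the way. We show that both can be replaced by their values at the solution. For logistic regression and all other quasi-self-concordant losses, with any separable convex regularizer, a deterministic method with $O(d)$-size messages reaches accuracy $\eps$ in
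\[
\tilde O(R)+O\Big(\|\as\|_{\Hs}\sqrt{\ssig/\eps}\Big)
\]
rounds. Here $\Hs$ is the block-diagonal Hessian at the optimum $\as$, $\ssig$ is the scaling factor needed at that one point, and $R$ bounds the predictions in $\ell_\infty$. The second term is the accelerated rate for a quadratic loss with the same Hessian, so the cost of a non-quadratic loss is only additive. The bound is optimal up to logarithmic factors among all protocols with messages of polynomial length, and no method built on the Euclidean local model of CoCoA attains it.
\end{abstract}

\section{Introduction}

The case for second-order information in distributed training is that it should reduce the number of communication rounds. The Adaptive Distributed Newton method (ADN) of \citet{dunner} makes this case with two ingredients. Each worker models the loss with its own diagonal block of the Hessian, where CoCoA \citep{smith} uses a global bound on the curvature. A ratio test then tunes a factor $\sigma$ that accounts for the missing off-diagonal blocks, where CoCoA uses the safe value $K$, the number of workers.

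Both ingredients help in the experiments of that paper, but neither gain appears in its convergence rates. These contain the global smoothness constant and a bound on $\sigma$ over the whole run. One would like a rate that depends on the curvature and the coupling \emph{at the solution}. A local analysis gives this only after every single prediction is close to its final value, and the curvature of an example may change by a factor $e^{R}$ before then. We prove such a rate globally, with acceleration, and determine what it costs to enter it.

\paragraph{Problem Setup \& Distributed Setting.}
We minimize
\begin{equation}\label{eq:F}
F(\alpha)=f(A\alpha)+g(\alpha),\qquad f(v)=\frac1d\sum_{j=1}^d\ell_j(v_j),\qquad g(\alpha)=\sum_{i=1}^n g_i(\alpha_i),
\end{equation}
where $A\in\R^{d\times n}$ and the $g_i$ are closed and convex. The losses are convex and quasi-self-concordant \citep{bach}, that is, $|\ell_j'''|\le \ell_j''$. This covers the logistic loss $\log(1+e^{\pm z+o_j})$ with labels and offsets, as well as the Poisson, exponential and squared losses. The losses are known to all machines. The columns of $A$ are split arbitrarily over $K$ workers, and $\alpha_{[k]}$ denotes $\alpha$ with all coordinates outside worker $k$ set to zero. In one round each worker sends a message to a master and receives a reply. After a translation the initial point is $0$, with $F(0)<\infty$.

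Fix $R\ge1$ and let
\[
\cC=\{\alpha:\ \|A\alpha_{[k]}\|_\infty\le R/K\ \text{ for all }k\}.
\]
Let $\as$ minimize $F$ over $\cC$ and put $F^\star=F(\as)$. If $R$ is large enough for $\cC$ to contain a solution of \eqref{eq:F}, then $\as$ is such a solution.

\paragraph{Block-separable model.}
Let $H_\star=A^\top\nabla^2f(A\as)A$, and let $\Hs$ keep only the diagonal blocks of $H_\star$ that belong to the workers. Define
\[
\ssig=\min\{\sigma\ge1:\ H_\star\preceq\sigma\Hs\}\in[1,K],\qquad \|\delta\|_{\Hs}^2=\delta^\top\Hs\delta .
\]
If $f$ were quadratic, $\ssig\Hs$ would be a valid block-separable model everywhere. The accelerated proximal method would then need $O(\|\as\|_{\Hs}\sqrt{\ssig/\eps})$ rounds. For other losses this model is unknown, and away from $\as$ it is invalid.

\paragraph{Contributions.}
Our main result (Theorem~\ref{th:main}) is that the quadratic rate holds nevertheless, up to an additive $\tilde O(R)$ rounds. It needs no strong convexity, so it covers $L_1$ regularization. It makes no assumption on the coupling at any point other than $\as$, and $\ssig$ is not an input. Theorem~\ref{th:linear} gives the corresponding linear rates.

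For the logistic loss we have $\ell_j''\le\ell_j$, so the number of rounds is at most
\[
\tilde O(R)+O\Big(R\sqrt{\tfrac{\ssig}{K}\cdot\tfrac{f(A\as)}{\eps}}\Big).
\]
Acceleration of the CoCoA model with its safe parameter \citep{ma} gives $O(R/\sqrt\eps)$. The two ratios under the root correspond to the two ingredients of ADN: adaptivity gains $\ssig/K$, and local curvature turns absolute accuracy into relative accuracy.

We also show that both terms of Theorem~\ref{th:main} are necessary for any protocol, up to logarithmic factors (Theorem~\ref{th:lower}). Finally, there are instances on which the CoCoA model needs $\Omega(d)$ rounds, however it is used, while our method needs $O(\log^{3/2}d)$ (Proposition~\ref{pr:cocoa}).

\section{Method Description}\label{sec:method}

Operations on vectors in $\R^d$ are entrywise. We write $\av{a}=\frac1d\sum_ja_j$ and $\av{a,b}=\av{ab}$. Let $h(v)=(\ell_j''(v_j))_j$ be the vector of curvatures, and let $\cB(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$.

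\subsection{Block-Separable Model}

For $\delta\in\R^n$ define $s(\delta)=K\sum_k(A\delta_{[k]})^2\in\R^d$. If $\delta$ is a difference of two points of $\cC$, then
\begin{equation}\label{eq:s}
(A\delta)^2\le s(\delta)\le4R^2,\qquad \av{h(A\as),s(\delta)}=K\|\delta\|_{\Hs}^2 .
\end{equation}
Round $t$ has a query point $y_t\in\R^d$, a positive weight vector $w_t\in\R^d$ and a previous solution $\beta_{t-1}$. For a step parameter $\gamma>0$, the workers compute a minimizer $\beta_t$ over $\cC$ of
\begin{equation}\label{eq:model}
\cM_t(\beta)=f(y_t)+\nabla f(y_t)^\top(A\beta-y_t)+2\gamma\av{w_t,s(\beta-\beta_{t-1})}+g(\beta).
\end{equation}
We assume that the minimum is attained. Both $\cM_t$ and $\cC$ split over the workers, so each worker solves a regularized weighted least-squares problem in its own columns. If $w_t$ is a multiple of $h(y_t)$, the quadratic term is that of ADN.

\subsection{Approximation Quality of the Model}

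The method runs in epochs of $T$ rounds. An epoch starts from a point $\alpha_0$ with $F(\alpha_0)-F^\star\le\Gamma$ and aims to halve $\Gamma$. Its first model is the block Hessian at $\alpha_0$, scaled by $\sigma$ and damped. Two mechanisms keep the model accurate.

\paragraph{One weight per example.}
When the model underestimates the loss, ADN raises $\sigma$, which shortens all later steps. The cause, however, may be a few examples whose curvature is still far from its final value. We therefore raise the weight of each example in proportion to how much the last step moved its local predictions. The scalar $\sigma$ is doubled only if these corrections exceed a budget.

\paragraph{Momentum on all time scales.}
Weights never decrease within an epoch, so they must eventually cover the largest curvature that each example attains. To keep this small, we damp oscillations of every period. Put
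\[
J=\lceil\log_2(T+1)\rceil+1,\qquad c_r=2^{-r}/J\quad(1\le r\le J),\qquad c_0=1-\sum_{r=1}^Jc_r .
\]
Where an accelerated method uses its last iterate, we use a mixture of $J+1$ moving averages. The $r$-th has memory $2^r$ and weight $c_r$.

\subsection{Algorithm Procedure}

Algorithm~\ref{alg:epoch} describes one epoch. Its input $D$ is a bound on $\|\as-\beta_0\|_{\Hs}$. We set
\[
T_0=C_0R\log^{3/2}(4dR),
\]
where $C_0$ is an absolute constant fixed in Appendix~\ref{app:analysis}.

\begin{algorithm}[h]
\caption{One epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha_0,\beta_0\in\cC$, $\Gamma>0$, $D\ge0$, $\sigma\in[1,K]$.
\STATE $T=\lceil\max\{T_0,\,160D\sqrt{\sigma/\Gamma}\}\rceil$, \ $\gamma=16/T$, \ $U_0=0$
\STATE $w_1=24\frac{\sigma}{K}h(A\alpha_0)+\Gamma\one$, \ and $\bar\alpha^{(r)}=\alpha_0$ for $0\le r\le J$
\FOR{$t=1,\dots,T$}
\STATE $\bar\alpha=\sum_rc_r\bar\alpha^{(r)}$, \ $y_t=A\big((1-\gamma)\bar\alpha+\gamma\beta_{t-1}\big)$
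\STATE The workers minimize \eqref{eq:model} over $\cC$ in parallel and obtain $\beta_t$
\STATE $\alpha_t=(1-\gamma)\bar\alpha+\gamma\beta_t$, \ $x_t=A\alpha_t$, \ $s_t=s(\beta_t-\beta_{t-1})$
\STATE $\bar\alpha^{(r)}\leftarrow(1-2^{-r})\bar\alpha^{(r)}+2^{-r}\alpha_t$ for $0\le r\le J$
\STATE $B_t=\cB(x_t,y_t)$, \ $Q_t=\gamma^2\av{w_t,s_t}$
\IF{$B_t\le Q_t$ (successful round)}
\STATE $w_{t+1}=w_t$, \ $U_t=U_{t-1}$
\ELSE
\STATE $w_{t+1}=w_t\big(1+s_t/(4R^2)\big)$, \ $U_t=U_{t-1}+B_t$
\ENDIF
\STATE \textbf{if} $U_t>2\Gamma$ \textbf{then} stop and \textbf{reject}
\ENDFOR
\STATE \textbf{accept} and return $\frac1T\sum_{t=1}^T\alpha_t$
\end{algorithmic}
\end{algorithm}

The outer loop starts with $\alpha_0=0$, $\sigma=1$ and $\Gamma=\eps_0$, where $\eps_0\ge F(0)-F^\star$. After an accepted epoch it replaces $\alpha_0$ by the returned point and halves $\Gamma$. After a rejected epoch it keeps both and replaces $\sigma$ by $\min\{2\sigma,K\}$. It stops when $\Gamma\le\eps$. The choice of $\beta_0$ and $D$ is given in the two theorems below.

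\section{Implementation}\label{sec:impl}

\subsection{Shared Information}

Parameter vectors stay on the workers. In round $t$, worker $k$ sends the vector $A(\beta_t-\beta_{t-1})_{[k]}\in\R^d$, as in ADN. The master needs only the sum of these vectors and the sum of their squares. From them it maintains the $J+1$ vectors $A\bar\alpha^{(r)}$, performs the test, and replies with $\nabla f(y_{t+1})$ and $w_{t+1}$. Alternatively it can broadcast the two sums and let each worker repeat this computation.

\subsection{Local Solvers and Parameters}

Any local solver can be used. The analysis requires only that $\beta_t\in\cC$ and $\cM_t(\beta_t)\le\min_\cC\cM_t+\xi_t$, where
\begin{equation}\label{eq:tol}
\xi_t+2\sqrt{8\gamma R^2\av{w_t}\,\xi_t}\le\Gamma/64 .
\end{equation}
This tolerance also gives messages of finite length. Suppose that the data are integers, the loss is logistic, and each $g_i$ is Lipschitz on its domain. A worker may then shrink its solution slightly and round it towards $0$ on a grid of inverse polynomial mesh. The two sums are then transmitted exactly with a logarithmic number of bits per entry.

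If $R$ and $D$ in Theorem~\ref{th:main} are unknown, one can try budgets of $N=2,4,8,\dots$ rounds. For each budget, run the method for at most $N$ rounds with every pair of powers of two $R\le N$ and $D/\sqrt\eps\le N$, and keep the point of least objective value. This multiplies the number of rounds by $O(\log^2N)$.

\section{Convergence Analysis}\label{sec:analysis}

Throughout, $0<\eps\le\eps_0$, and all implied constants are absolute.

\begin{theorem}[convex $g_i$]\label{th:main}
Let $D\ge\|\as\|_{\Hs}$, and use this $D$ and $\beta_0=0$ in every epoch. The method returns $\alpha$ with $F(\alpha)-F^\star\le\eps$ after
\[
O\left(R\log^{3/2}(4dR)\,\log\frac{2\ssig\eps_0}{\eps}\ +\ D\sqrt{\frac{\ssig}{\eps}}\right)
\]
rounds, including the rounds of rejected epochs.
\end{theorem}

\begin{theorem}[linear rates]\label{th:linear}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The $g_i$ are $\mu$-strongly convex, and $G\ge2\|\Hs\|/\mu$.
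\item[(b)] $H_\star\succeq\mu_\star\Hs$ for some $\mu_\star>0$, and $G\ge4R/\mu_\star$.
\end{enumerate}
Use $\beta_0=\alpha_0$ and $D=\sqrt{G\Gamma}$ in every epoch. The method reaches accuracy $\eps$ after
\[
O\left(R\log^{3/2}(4dR)\,\log\frac{2\ssig\eps_0}{\eps}\ +\ \sqrt{\ssig G}\,\log\frac{2\eps_0}{\eps}\right)
\]
rounds.
\end{theorem}

For a $\frac1\tau$-smooth $f$, the rate of ADN in case (a) is governed by $\sigma_{\sup}c_A/(\mu\tau)$. Here $c_A$ is the largest squared norm of a block of $A$, and $\sigma_{\sup}$ bounds $\sigma$ over the run. Theorem~\ref{th:linear} replaces $c_A/\tau$ by $\|\Hs\|\le c_A/\tau$, replaces $\sigma_{\sup}$ by $\ssig$, and takes the square root. In case (b), $\ssig/\mu_\star$ is the block-Jacobi condition number at the optimum. The resulting global rate is polynomial in $R$, although curvatures can vary over $\cC$ by a factor exponential in $R$.

\medskip\noindent\textbf{Proof Sketch}\nopagebreak

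\smallskip\noindent
The proof has three steps, carried out in Appendix~\ref{app:analysis}. Consider an epoch whose input is \emph{valid}, meaning that $F(\alpha_0)-F^\star\le\Gamma$ and $\|\as-\beta_0\|_{\Hs}\le D$. Put $\alpha_t=\alpha_0$ and $x_t=A\alpha_0$ for $t\le0$. Unrolling the moving averages gives
\begin{equation}\label{eq:pi}
\alpha_t=(1-\gamma)\sum_{l\ge1}\pi_l\,\alpha_{t-l}+\gamma\beta_t,\qquad \pi_l=\sum_{r=0}^Jc_r2^{-r}(1-2^{-r})^{l-1},
\end{equation}
with $0^0=1$. Define the suboptimality and the accumulated movement by
\[
\Delta_t=F(\alpha_t)-F^\star,\qquad Z_t=\sum_{i=1}^t\Big(B_i+\sum_{l\ge1}\pi_l\,\cB(x_{i-l},y_i)\Big).
\]
The lemmas below hold for every round $t$ that the epoch executes.

\smallskip\noindent\textbf{Step 1.}
The distribution $\pi$ has mean at most $2$, so the long memory does not slow the method down. The usual analysis of acceleration applies, and it also bounds $Z_t$.

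\begin{lemma}\label{lem:dec}
For every $\sigma\in[1,K]$ we have $\ \gamma\sum_{i=1}^t\Delta_i+\frac12Z_t\le4\Gamma+2U_t$.
\end{lemma}

\noindent In particular an accepted epoch halves $\Gamma$, even if $\sigma<\ssig$.

\smallskip\noindent\textbf{Step 2.}
Since $\pi_l$ decays only like $1/(Jl^2)$, the quantity $Z_t$ controls movement on all time scales. This yields a maximal inequality for the curvatures.

\begin{lemma}\label{lem:max}
$\Big\langle\max_{0\le i\le t}\big(\sqrt{h(x_i)}-\sqrt{h(x_0)}\big)^2\Big\rangle\le88J^2Z_t$.
\end{lemma}

\noindent The maximum is taken separately for each example. Hence, if $\sigma\ge\ssig$, a single correction of small average size makes the initial model valid along the whole path.

\smallskip\noindent\textbf{Step 3.}
This correction is known only in hindsight. The multiplicative update competes with it at the cost of a logarithmic factor. Its size depends on $U_t$ through Steps 1 and 2, and the condition $T\ge T_0$ is what closes this loop.

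\begin{lemma}\label{lem:trust}
If $\sigma\ge\ssig$, then $U_t\le2\Gamma$. Thus the epoch is accepted.
\end{lemma}

\section{Related Work}

\textbf{Block-diagonal Methods.}
The subproblem \eqref{eq:model}, the shared prediction vector and the adaptive $\sigma$ come from CoCoA \citep{smith} and ADN \citep{dunner}. Our test compares the actual and the modeled second-order term, as does the parameter-free schedule of ADN. \citet{lee} combine block Hessians with a line search. \citet{ma} accelerate CoCoA with a fixed model. \citet{mendler} improve the block approximation by repartitioning the data, which we do not allow. To our knowledge, no earlier analysis gives a global accelerated rate in terms of $\Hs$ and $\ssig$.

\medskip\noindent\textbf{Newton Methods for Quasi-self-concordant Losses.}
\citet{karimireddy} and \citet{doikov} prove global linear rates whose iteration count is linear in a radius. \citet{carmon} obtain the power $2/3$ of the Euclidean radius of the predictions. These rates require the full Hessian, or a two-sided approximation of it along the path. Theorem~\ref{th:main} keeps a linear dependence on the radius with diagonal blocks only.

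\medskip\noindent\textbf{Acceleration in $\ell_\infty$.}
The closest precedent for the term $\tilde O(R)$ is area convexity \citep{sherman,jambulapati}, which accelerates box-simplex games with a reweighted quadratic regularizer. Its guarantees are in terms of worst-case norms. We take a different route, and borrow from \citet{karmarkar} the idea of regularizing towards past iterates at all dyadic scales in order to bound movement. They use it to reuse low-rank models of a payoff matrix, and we use it to prove Lemma~\ref{lem:max}. The chaining in that proof is of Rademacher--Menshov type. Mixtures of momentum terms were proposed by \citet{lucas}, and our underlying accelerated scheme is that of \citet{auslender}.

\medskip\noindent\textbf{Adaptive Weights.}
Increasing diagonal metrics are familiar from AdaGrad \citep{duchi}. The multiplicative rule and its accounting follow online covering \citep{alon}, and they resemble the reweighting of resistances by \citet{christiano}.

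\medskip\noindent\textbf{Lower Bounds.}
The multi-round bounds of \citet{arjevani} and \citet{chen} apply to structured classes of algorithms. Theorem~\ref{th:lower} instead encodes pointer chasing \citep{nisan,yehudayoff,mao} as disjointness of two convex hulls, a problem studied by \citet{braverman}. Proposition~\ref{pr:cocoa} uses the classical chain quadratic and resisting oracle \citep{nesterov}.

\section{Optimality Results}\label{sec:lower}

We first show that neither term of Theorem~\ref{th:main} can be avoided. The protocols here may be randomized and may perform arbitrary local computation. At the end each worker outputs its own coordinates.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $K$ be even, $R\ge2$ and $0<\eps\le S\le1$, and let $d\ge C(T+2)^6$ be a multiple of $6$. Consider the logistic instances with $d$ examples and constraints $\alpha_i\ge0$ that have a global minimizer $\as\in\cC$ with
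\[
K\|\as\|_{\Hs}^2\le S\qquad\text{and}\qquad F(0)-F^\star\le R .
\]
Suppose that a protocol with $T$ rounds and at most $2^{\sqrt d}$ bits in total reaches accuracy $\eps$ on each of them with probability at least $2/3$. Then
\[
T+2\ \ge\ c\left(\frac{R}{\log(R/S)}+\sqrt{\frac S\eps}\right).
\]
\end{theorem}

On this class Theorem~\ref{th:main} gives $\tilde O(R)+O(\sqrt{S/\eps})$ rounds. The hard instances have integer data and at most $K2^{O(d)}$ columns. By Section~\ref{sec:impl}, our method therefore runs on them with messages of polynomial length.

Next we show that the choice of local model matters. Call a deterministic protocol \emph{Euclidean} if it has the following form. In each round the master chooses, for each worker, any $z\in\R^d$ and $\lambda>0$ as a function of the earlier replies. The worker minimizes its part of $g$ plus $\lambda\|A\beta_{[k]}-z\|_2^2$ and replies with $A\beta_{[k]}$. The output is a linear combination of these local solutions. This includes CoCoA with exact local solves, combined with any momentum, line search or rule for its scalar parameter.

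\begin{proposition}\label{pr:cocoa}
For every $T\ge1$ and every Euclidean protocol there is a logistic instance with $g=0$, $d=10T+3$, $R=\ssig=1$ and $\|\as\|_{\Hs}^2\le3\eps_0$, where $\eps_0=F(0)-F^\star$, on which the error after $T$ rounds exceeds $\eps_0/2$.
\end{proposition}

By Theorem~\ref{th:main}, our method reaches error $\eps_0/2$ on this instance in $O(\log^{3/2}d)$ rounds. The instance has a single active worker, so the gap is due to the local model alone.

\section{Conclusion}

With adaptive block-diagonal models, a quasi-self-concordant loss can be trained at the accelerated rate of its quadratic approximation at the optimum. The overhead is $\tilde O(R)$ rounds, and it cannot be avoided in general. This gives a global justification for both local curvature and an adaptive $\sigma$. Our constants are large, and we have not evaluated the method experimentally. Compared with ADN, the subproblems carry an $\ell_\infty$ constraint and must be solved to the additive accuracy \eqref{eq:tol}. We do not know whether constant relative accuracy suffices, or whether the factor $R$ in Theorem~\ref{th:linear}(b) can be removed.

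\appendix
\section*{Appendix}

\section{Analysis}\label{app:analysis}

We choose $C_0$ so that every $T\ge T_0$ satisfies
\begin{equation}\label{eq:T}
T\ge3100\,RJ\sqrt{L},\qquad\text{where }L=\log_2(70400\,dJ^2).
\end{equation}
This is possible. Indeed, if $T=\lambda R\log^{3/2}(4dR)$ with $\lambda\ge1$, then $J$ and $L$ are both $O(\log(4dR)+\log\lambda)$, and so $RJ\sqrt L/T=O((1+\log\lambda)^{3/2}/\lambda)$. Since $\gamma=16/T$, condition \eqref{eq:T} implies
\begin{equation}\label{eq:small}
\gamma R\le\frac1{100},\qquad \eta:=8800\gamma^2R^2J^2\le\frac1{4L}.
\end{equation}
All $\alpha_t$ and $\beta_t$ lie in $\cC$, so \eqref{eq:s} applies to their differences and $\Delta_t\ge0$.

\subsection{Properties of the Loss}

\begin{lemma}\label{lem:loss}
For $x,y\in\R^d$:
\begin{enumerate}
\item[(i)] $\big\langle(\sqrt{h(x)}-\sqrt{h(y)})^2\big\rangle\le2\cB(x,y)$;
\item[(ii)] $\cB(x,y)\le\av{h(x),(x-y)^2}$ if $\|x-y\|_\infty\le\frac12$;
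\item[(iii)] $\av{h(y),(x-y)^2}\le(2+\|x-y\|_\infty)\,\cB(x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one coordinate, with loss $\ell$. Put $z=|x-y|$. Then $\cB(x,y)$ is the integral of $|x-u|\,\ell''(u)$ over the interval between $x$ and $y$. Quasi-self-concordance gives $\ell''(u)\ge e^{-|u-u'|}\ell''(u')$ for all $u,u'$.

For (i), let $m=\max\{\ell''(x),\ell''(y)\}$ and $\rho=\min\{z,2\}$. The left side is at most $m(1-e^{-z/2})^2\le m\rho^2/4$. Restrict the integral to the subinterval of length $\rho$ next to the endpoint at which $\ell''=m$. This gives at least $m\int_0^\rho ue^{-u}du$ if the endpoint is $x$. If it is $y$, it gives at least $m\int_0^\rho(\rho-u)e^{-u}du$, which is no smaller. In both cases
\[
\cB(x,y)\ge m\rho^2\int_0^1ue^{-2u}du\ge m\rho^2/8 .
\]
For (ii), we have $\cB(x,y)\le e^{1/2}\ell''(x)z^2/2$. For (iii), we have $\cB(x,y)\ge\ell''(y)(e^{-z}+z-1)\ge\ell''(y)z^2/(2+z)$, because $(2+z)e^{-z}\ge2-z$ for $z\ge0$.
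\end{proof}

Optimality of $\as$ gives $\nabla f(A\as)^\top A(\alpha-\as)+g(\alpha)-g(\as)\ge0$ for $\alpha\in\cC$. Therefore
\begin{equation}\label{eq:gap}
\cB(A\alpha,A\as)\le F(\alpha)-F^\star\qquad(\alpha\in\cC).
\end{equation}
Write $h_0=h(x_0)$, $h_\star=h(A\as)$, $m_\star=(\sqrt{h_\star}-\sqrt{h_0})^2$ and $\theta=\sigma/K\le1$. For a valid input, Lemma~\ref{lem:loss}(i) and \eqref{eq:gap} give the first of the following bounds, and the other two are elementary:
\begin{equation}\label{eq:mstar}
\av{m_\star}\le2\Gamma,\qquad h_0\le2h_\star+2m_\star,\qquad h_\star\le2h_0+2m_\star .
\end{equation}

\subsection{Function Decrease}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $S_i=s(\as-\beta_i)$. Fix a round $i$, let $\hat\beta$ be an exact minimizer of $\cM_i$ over $\cC$, and consider the seminorm $N(\delta)=\sqrt{2\gamma\av{w_i,s(\delta)}}$. The model is a convex function plus $N(\,\cdot-\beta_{i-1})^2$. Hence $\cM_i(\beta)\ge\cM_i(\hat\beta)+N(\beta-\hat\beta)^2$ for all $\beta\in\cC$. Taking $\beta=\beta_i$ gives $N(\beta_i-\hat\beta)\le\sqrt{\xi_i}$. Taking $\beta=\as$ then gives
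\[
\cM_i(\as)\ge\cM_i(\beta_i)-\xi_i+N(\as-\beta_i)^2-2N(\as-\beta_i)\sqrt{\xi_i}.
\]
By \eqref{eq:s}, $N(\as-\beta_i)^2\le8\gamma R^2\av{w_i}$, so the two error terms total at most $\Gamma/64$ by \eqref{eq:tol}. Let $f_i$ be the linearization of $f$ at $y_i$. Since $f_i\le f$, we obtain
\begin{equation}\label{eq:three}
f_i(A\beta_i)+g(\beta_i)\le F^\star+2\gamma\av{w_i,S_{i-1}-S_i-s_i}+\Gamma/64 .
\end{equation}

Put $E_i=\sum_l\pi_l\cB(x_{i-l},y_i)$. Since $f_i$ is affine, \eqref{eq:pi} gives
\[
f(x_i)=f_i(x_i)+B_i=(1-\gamma)\Big(\sum_l\pi_lf(x_{i-l})-E_i\Big)+\gamma f_i(A\beta_i)+B_i .
\]
Add the convexity inequality for $g(\alpha_i)$ and use \eqref{eq:three}:
\begin{equation}\label{eq:step}
\Delta_i+(1-\gamma)E_i\le(1-\gamma)\sum_l\pi_l\Delta_{i-l}+B_i-2Q_i+2\gamma^2\av{w_i,S_{i-1}-S_i}+\frac{\gamma\Gamma}{64}.
\end{equation}

We sum \eqref{eq:step} over $i\le t$. The mean of $\pi$ is $\sum_rc_r2^r=c_0+1\le2$, so
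\[
\sum_{i=1}^t\sum_l\pi_l\Delta_{i-l}\le2\Delta_0+\sum_{i=1}^t\Delta_i .
\]
Summation by parts gives
\[
\sum_{i=1}^t\av{w_i,S_{i-1}-S_i}\le\av{w_1,S_0}+\sum_{i=1}^t\av{w_{i+1}-w_i,S_i}.
\]
Consider the term $B_i-2Q_i+2\gamma^2\av{w_{i+1}-w_i,S_i}$. In a successful round it is at most $-B_i$. In an unsuccessful round, $S_i\le4R^2$ gives $\gamma^2\av{w_{i+1}-w_i,S_i}\le Q_i$, so the term is at most $-B_i+2B_i$. Using $\gamma\le\frac12$ and $\gamma t\le16$, we conclude that
\[
\gamma\sum_{i=1}^t\Delta_i+\tfrac12Z_t\le2\Gamma+2\gamma^2\av{w_1,S_0}+\tfrac14\Gamma+2U_t .
\]

It remains to bound the initial term. By \eqref{eq:s} and \eqref{eq:mstar},
\[
\av{w_1,S_0}\le48\theta\av{h_\star,S_0}+4R^2\big(48\av{m_\star}+\Gamma\big)\le48\sigma D^2+388R^2\Gamma .
\]
The choice of $T$ gives $96\gamma^2\sigma D^2\le\Gamma$, and \eqref{eq:small} gives $776\gamma^2R^2\le\frac34$. Hence $2\gamma^2\av{w_1,S_0}\le\frac74\Gamma$.
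\end{proof}

\subsection{Curvature Along the Path}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
We first show that every real sequence with $a_i=a_0$ for $i\le0$ satisfies
\begin{equation}\label{eq:chain}
\max_{0\le u\le t}(a_u-a_0)^2\le22J^2\sum_{i=1}^t\sum_{l\ge1}\pi_l(a_i-a_{i-l})^2\qquad(t\le T).
\end{equation}
Fix $u\le t$. For $0\le r\le J-1$ let $I_r=\{u-l:\ 2^r-1\le l\le2^{r+1}-2\}$, and let $\bar a_r$ be the mean of $a$ over $I_r$. These sets are disjoint, and $|I_r|=2^r$. We have $\bar a_0=a_u$. We also have $\bar a_{J-1}=a_0$, because $2^{J-1}\ge T+1$.

Let $r\le J-2$, $i\in I_r$ and $i'\in I_{r+1}$. Then $1\le i-i'<2^{r+2}$. The term of index $r+2$ in \eqref{eq:pi}, together with $(1-1/b)^{b-1}\ge1/e$, gives $\pi_{i-i'}\ge4^{-r-2}/(eJ)$. By Jensen's inequality,
\[
(\bar a_r-\bar a_{r+1})^2\le\frac{4^{-r}}2\sum_{i\in I_r}\sum_{i'\in I_{r+1}}(a_i-a_{i'})^2\le8eJ\sum_{i\in I_r}\sum_{i'\in I_{r+1}}\pi_{i-i'}(a_i-a_{i'})^2 .
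\]
No pair $(i,i')$ occurs for two values of $r$, and pairs with $i\le0$ contribute nothing. Now \eqref{eq:chain} follows from $(a_u-a_0)^2\le J\sum_r(\bar a_r-\bar a_{r+1})^2$ and $8e\le22$.

Apply \eqref{eq:chain} to each coordinate of $\sqrt{h(x_i)}$ and average over the coordinates. Passing through $y_i$, Lemma~\ref{lem:loss}(i) gives
\[
\Big\langle\big(\sqrt{h(x_i)}-\sqrt{h(x_{i-l})}\big)^2\Big\rangle\le4B_i+4\cB(x_{i-l},y_i).
\]
So the averaged double sum in \eqref{eq:chain} is at most $4Z_t$.
\end{proof}

\subsection{Bound on the Unsuccessful Rounds}

\begin{proof}[Proof of Lemma~\ref{lem:trust}]
We use induction on $t$, and assume $U_{t-1}\le2\Gamma$. Define the vectors
\[
m=\max_{0\le i\le t}\big(\sqrt{h(x_i)}-\sqrt{h_0}\big)^2,\qquad \chi=9m_\star+3m .
\]
Lemma~\ref{lem:dec} gives $Z_t\le4(2\Gamma+U_t)$. With Lemma~\ref{lem:max} and \eqref{eq:mstar} this yields
\begin{equation}\label{eq:mass}
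\av{\chi}\le18\Gamma+1056J^2(2\Gamma+U_t)\le1100J^2(2\Gamma+U_t).
\end{equation}

\emph{The correction $\chi$ makes the model valid.} Let $i\le t$ and $\delta=\beta_i-\beta_{i-1}$. Then $x_i-y_i=\gamma A\delta$, whose entries are at most $2\gamma R\le\frac12$ in absolute value. Also $h(x_i)\le3(h_\star+m_\star+m)$. The hypothesis $\sigma\ge\ssig$ says that $\av{h_\star,(A\delta)^2}\le\theta\av{h_\star,s_i}$. By Lemma~\ref{lem:loss}(ii), \eqref{eq:s} and \eqref{eq:mstar},
\[
B_i\le3\gamma^2\av{\theta h_\star+m_\star+m,\ s_i}\le\gamma^2\av{6\theta h_0+\chi,\ s_i}\le\gamma^2\av{\tfrac14w_i+\chi,\ s_i}.
\]
Let $P_i=\{j:\ w_{i,j}<4\chi_j\}$. Outside $P_i$ we have $\chi\le w_i/4$, so $B_i\le\frac12Q_i+\gamma^2\av{\chi\one_{P_i},s_i}$. If round $i$ is unsuccessful, then $Q_i<B_i$, and hence
\begin{equation}\label{eq:fail}
B_i\le2\gamma^2\av{\chi\one_{P_i},s_i}.
\end{equation}

\emph{A first bound.} Apply \eqref{eq:fail} to round $t$ alone, if that round is unsuccessful. With $s_t\le4R^2$ and \eqref{eq:mass} we get $U_t\le U_{t-1}+\eta(2\Gamma+U_t)$. Since $\eta\le\frac12$, it follows that $U_t\le6\Gamma$. Therefore $\av{\chi}\le8800J^2\Gamma$, and $8\chi_j\le8d\av{\chi}\le2^L\Gamma$ for every $j$.

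\emph{The final bound.} Fix $j$, and consider the unsuccessful rounds $i\le t$ with $j\in P_i$. In each of them the weight of example $j$ is multiplied by $1+z_i$, where $z_i=s_{i,j}/(4R^2)\in[0,1]$. Note that $2^{z_i}\le1+z_i\le2$. The weight starts at a value of at least $\Gamma$ and never decreases. Immediately after the last of these rounds it is less than $8\chi_j\le2^L\Gamma$. So the $z_i$ of these rounds sum to at most $L$. Summing \eqref{eq:fail} over all unsuccessful rounds and using \eqref{eq:small},
\[
U_t\le8\gamma^2R^2L\av{\chi}\le8\eta L\,\Gamma\le2\Gamma .\qedhere
\]
\end{proof}

\subsection{Final Convergence Result}

Suppose that an epoch with valid input is accepted. Then $U_T\le2\Gamma$. By Lemma~\ref{lem:dec} and convexity, its output lies in $\cC$ and has suboptimality at most $8\Gamma/(\gamma T)=\Gamma/2$. By Lemma~\ref{lem:trust}, an epoch with valid input is rejected only if $\sigma<\ssig$. So, as long as all inputs are valid, we have $\sigma\le2\ssig$. There are at most $\lceil\log_2\ssig\rceil$ rejected epochs, and their values of $\sigma$ are distinct powers of two. The number of accepted epochs is $\lceil\log_2(\eps_0/\eps)\rceil$.

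\begin{proof}[Proof of Theorem~\ref{th:main}]
All inputs are valid by induction. An epoch takes at most $1+T_0+160D\sqrt{\sigma/\Gamma}$ rounds, and it has $\Gamma>\eps$. Over the accepted epochs, the last term is bounded by a geometric series in $\Gamma$. Over the rejected epochs, it is bounded by a geometric series in $\sigma$. Both sums are $O(D\sqrt{\ssig/\eps})$. The remaining terms sum to $O(T_0\log(2\ssig\eps_0/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
We claim that $\|\alpha-\as\|_{\Hs}^2\le G\,(F(\alpha)-F^\star)$ on $\cC$. In case (a) this follows from $F(\alpha)-F^\star\ge\frac\mu2\|\alpha-\as\|_2^2$. In case (b), Lemma~\ref{lem:loss}(iii) and \eqref{eq:gap} give
\[
\mu_\star\|\alpha-\as\|_{\Hs}^2\le\av{h_\star,(A\alpha-A\as)^2}\le(2+2R)(F(\alpha)-F^\star),
\]
and $2+2R\le4R$. So all inputs are valid by induction. An epoch takes at most $1+T_0+160\sqrt{\sigma G}$ rounds. The last term is $O(\sqrt{\ssig G})$ for each accepted epoch, and it sums to $O(\sqrt{\ssig G})$ over the rejected ones.
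\end{proof}

\section{Lower Bounds}

\subsection{Arbitrary Protocols}

In pointer chasing, Alice and Bob hold maps $\phi_A,\phi_B:[N]\to[N]$. Put $x^\star_0=1$, and let $x^\star_t=\phi_A(x^\star_{t-1})$ for odd $t$ and $x^\star_t=\phi_B(x^\star_{t-1})$ for even $t$. We use the following result \citep[Corollary~1.3]{mao}. \emph{A randomized protocol with $q-1$ alternating messages, in which Alice speaks first, needs $\Omega(N/q)$ bits to compute the parity of $x^\star_q$ with error at most $1/3$.}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $q=2T+4$, $m=d/6$ and $N=4^{\lceil\sqrt d\rceil}$. For large $C$ we have $m\ge100q^3\log N$. In this proof $\av{\cdot}$ denotes the mean of the entries of a vector of any length.

\emph{Sign vectors.} For $x,x'\in[N]^q$ let $\iota(x,x')$ be $1$ if their longest common prefix has odd length, and $0$ otherwise. There are vectors $u_x,p_x\in\{\pm1\}^m$ with
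\begin{equation}\label{eq:signs}
\Big|\av{p_x,u_{x'}}-\frac{\iota(x,x')}q\Big|\le\frac1{4q}\qquad\text{for all }x,x'.
\end{equation}
To construct them, draw independently for each coordinate a uniform $t\in[q]$ and a uniform function $\zeta:[N]^t\to\{\pm1\}$. Set that coordinate of $u_x$ to $\zeta(x_1,\dots,x_t)$, and that of $p_x$ to $(-1)^{t+1}\zeta(x_1,\dots,x_t)$. If the common prefix has length $l$, the expected product is $\frac1q\sum_{t\le l}(-1)^{t+1}=\iota(x,x')/q$. By Hoeffding's inequality, \eqref{eq:signs} fails with probability at most $2N^{2q}e^{-m/(32q^2)}<1$.

\emph{The residual.} Put $x_0=1$ for every string $x$. Let $X_A$ be the set of strings with $x_t=\phi_A(x_{t-1})$ for all odd $t$ and with $x_q$ odd. Let $X_B$ be the set of strings with $x_t=\phi_B(x_{t-1})$ for all even $t$. For nonnegative $a\in\R^{X_A}$ and $b\in\R^{X_B}$, define
\[
z(a,b)=\Big(\sum_xa_xu_x-\sum_xb_xu_x,\ \ (\|a\|_1-1)\one,\ \ (\|b\|_1-1)\one\Big)\in\R^{3m}.
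\]
If $x^\star_q$ is odd, then $x^\star\in X_A\cap X_B$. In that case $z=0$ when $a$ and $b$ put unit mass on $x^\star$.

Suppose that $x^\star_q$ is even. Every $x\in X_A$ first differs from $x^\star$ at an even position, so $\iota(x^\star,x)=1$. Every $x\in X_B$ either equals $x^\star$ or first differs from it at an odd position, so $\iota(x^\star,x)=0$. If $\|a\|_1$ and $\|b\|_1$ both lie in $[\frac34,\frac54]$, then by \eqref{eq:signs} the first block $z'$ of $z$ satisfies
\[
\av{|z'|}\ge\av{p_{x^\star},z'}\ge\frac34\cdot\frac3{4q}-\frac54\cdot\frac1{4q}=\frac1{4q}.
\]
Otherwise one of the other two blocks has entries of absolute value greater than $\frac14$. Hence
\begin{equation}\label{eq:no}
x^\star_q\text{ even}\quad\Longrightarrow\quad\av{|z(a,b)|}\ge\frac1{12q}\quad\text{for all }a,b\ge0 .
\end{equation}

\emph{The instance.} Let $M$ be an integer with $1\le M\le R/2$, and put $o=\log(4M^2/S)$. Define
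\[
\psi(u)=\tfrac12\log(1+e^{Mu-o})+\tfrac12\log(1+e^{-Mu-o}).
\]
Each of the first $K/2$ workers has one nonnegative variable for every $x\in X_A$, and $a$ is the sum of their vectors. The other workers define $b$ from $X_B$ in the same way. Let $F=\av{\psi(z(a,b))}$. This is a logistic objective with $6m=d$ examples and data entries in $\{0,\pm M\}$. Its offsets do not depend on $\phi_A$ or $\phi_B$.

Suppose that $x^\star_q$ is odd. The function $\psi$ is even and convex, so $F^\star=\psi(0)$. This value is attained when every worker puts mass $2/K$ on $x^\star$. This point $\as$ satisfies
\[
\|A\as_{[k]}\|_\infty\le\frac{2M}K\le\frac RK,\qquad K\|\as\|_{\Hs}^2\le4M^2e^{-o}=S,\qquad F(0)-F^\star\le M .
\]
So the instance belongs to the class in the theorem.

\emph{The reduction.} We claim that
\begin{equation}\label{eq:claim}
\eps\ge\psi\big(\tfrac1{50q}\big)-\psi(0).
\end{equation}
Suppose not. Alice simulates the first $K/2$ workers, and Bob simulates the others and the master. This takes $2T$ messages. They answer ``even'' if the protocol exceeds its budget, fails to give a nonnegative output, or gives $\|a\|_1>2$. Otherwise Alice sends her contribution to $z$ with entrywise error at most $\frac1{50q}$, using $O(d\log q)$ bits. Bob announces ``odd'' exactly when his estimate of $\av{|z|}$ is at most $\frac1{25q}$.

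If $x^\star_q$ is even, the answer is always correct by \eqref{eq:no}. If it is odd, then with probability at least $2/3$ Jensen's inequality gives $\psi(\av{|z|})\le F\le\psi(0)+\eps$. In that event $\av{|z|}<\frac1{50q}$, which also forces $\|a\|_1\le2$, and the answer is correct. The players used $q-2$ messages and $O(2^{\sqrt d}+d\log q)$ bits. For large $C$ this contradicts the bound $\Omega(N/q)$, which proves \eqref{eq:claim}.

\emph{The two terms.} Take $M=1$. Then $\psi''\ge S/20$ on $[-1,1]$, so \eqref{eq:claim} gives $\eps\ge S/(10^5q^2)$. Thus $q=\Omega(\sqrt{S/\eps})$.

Now take $M=\lfloor R/2\rfloor$. If $M/(50q)\ge o+4$, the right side of \eqref{eq:claim} is at least $2-\log2>1\ge\eps$, which is impossible. So $q>M/(50(o+4))$. Since $o\le2\log(R/S)$, this gives $q=\Omega(R/\log(R/S))$.
\end{proof}

\subsection{Euclidean Local Models}

\begin{proof}[Proof of Proposition~\ref{pr:cocoa}]
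Let $n=4T$, $m=5T+1$ and $d=2m+1$. For a small $\nu>0$, give the first $m$ examples the loss $\log(1+e^z)$, the next $m$ the loss $\log(1+\nu^2e^z)$, and the last one the loss $\log(1+\nu e^{-z})$. Let $(u_i)_{i=1}^n$ and $(u_i')_{i=1}^n$ be orthonormal families in $\R^m$ with $u_i\perp\one$, and put $u_0=u_0'=0$. One worker holds all the columns
\[
A_i=\big(u_i-u_{i-1},\ \ u_i'+u_{i-1}',\ \ \one_{\{i=1\}}\big),\qquad 1\le i\le n .
\]
These columns are pairwise orthogonal.

Put $a_{n+1}=0$. As $\nu\to0$, Taylor expansion gives
\[
\frac d{\nu^2}\big(F(\nu a)-F(0)\big)\ \longrightarrow\ \Phi(a)=\frac18\sum_{i=1}^n(a_i-a_{i+1})^2-a_1 .
\]
The functions and their Hessians converge uniformly on bounded sets, and uniformly over the choice of the two families. The functions are convex and $\Phi$ is strongly convex. So their minimizers and minimum values converge as well, also on every coordinate subspace.

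The minimum of $\Phi$ over vectors supported on the first $t$ coordinates is $-2t$. Hence $d\nu^{-2}\eps_0\to2n$ and $d\nu^{-2}\|\as\|_{\Hs}^2\to4n$. The least error of a vector supported on the first $T$ coordinates, divided by $\eps_0$, tends to $3/4$. We can therefore fix $\nu$, independently of the families, so that this ratio exceeds $1/2$, $\|\as\|_{\Hs}^2\le3\eps_0$, and $\|A\as\|_\infty\le1/K$. With one active worker, $\ssig=1$.

Since $g=0$, the reply to a query $z$ is the orthogonal projection of $z$ onto the span of the columns. We choose the families while the protocol runs. After query $t$, choose a unit vector $u_t$ orthogonal to $\one$, to the earlier $u_i$, and to the first blocks of all queries so far. Choose $u_t'$ in the same way for the second blocks. After round $T$, choose the remaining vectors by the same rule. The dimension $m=n+T+1$ is large enough for this. Every column $A_i$ with $i>t$ is then orthogonal to query $t$. So reply $t$ is determined by $A_1,\dots,A_t$, and the local solution of round $t$ is supported on the first $t$ coordinates. The output is thus supported on the first $T$ coordinates, and its error exceeds $\eps_0/2$.
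\end{proof}

\end{document}
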